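# Capturing an Equally Fast Evader in Convex Environments with a Differential Drive Robot that Cannot Reverse Instantly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz and Isler showed that a Differential Drive Robot (DDR) captures an equally fast omnidirectional evader in every bounded convex environment. Their robot can switch instantly from full speed forward to full speed backward. We ask how much of this ability is needed, in the continuous-time game with unit top speed. Under any closed, time-invariant restriction on the wheel speeds, the evader survives forever in a large enough disk if the capture radius is less than half the time the robot loses in a U-turn. We prove that this bound is exact for three robots. With wheels at distance $R$ from the center, the critical capture radius is $\pi R/(1+b)$ if each wheel runs backward at speed at most $b\in(0,1)$. It is $\pi R/2$ if the robot can spin but cannot back up, and $1/a$ if the wheel accelerations are bounded by $a\ge 1/(3R)$.

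**Index Terms:** Pursuit-evasion, nonholonomic motion planning, dynamic constraints.

## I. INTRODUCTION

We study a pursuit-evasion game in which the pursuer is as fast as the evader but needs time to turn around. In the lion-and-man game [2], two omnidirectional players with the same top speed move in a disk, and the lion can come within any positive distance of the man. Ruiz and Isler [1] replaced the lion by a Differential Drive Robot (DDR), which must slow down in order to turn. They showed that it still wins in every bounded convex environment. Their robot drives along a chord, stays next to the projection of the evader, and moves to a parallel chord whenever it has time to spare.

That strategy depends on a feature of the model that is easy to overlook. When the evader doubles back, the DDR can pass from full speed forward to full speed backward in no time. A robot with inertia cannot do this, and neither can a robot whose motors are slower in reverse. How good does the reverse have to be?

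Since the environment is bounded, one might expect a poor reverse only to delay capture. We show that it can change the winner. Let $U$ be the least time that a robot driving at full speed loses when it has to go the opposite way. Let $r^*$ be the infimum of the capture radii with which it wins in every bounded convex environment. In continuous time and with unit top speed, we prove that $r^*\ge U/2$ under any closed, time-invariant restriction on the wheel speeds. We then prove that equality holds in the following cases, where $R$ is half the distance between the wheels.

| Restriction | $U$ | $r^*$ |
|---|---|---|
| Each wheel runs backward at speed at most $b\in(0,1)$ | $2\pi R/(1+b)$ | $\pi R/(1+b)$ |
| The robot can spin in place but cannot back up | $\pi R$ | $\pi R/2$ |
| Wheel accelerations are at most $a$, with $aR\ge1/3$ | $2/a$ | $1/a$ |

The unrestricted DDR has $r^*=0$. Thus any loss of reverse speed, however small, makes $r^*$ jump above $\pi R/2$. With the dimensions used in [1], the first robot wins in every convex environment exactly when $b\ge\pi/2-1\approx0.571$.

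The lower bound combines two weaknesses of the robot. A forced U-turn lets the evader start a long run that leads slightly toward the center of the environment. The DDR may close in during that run, but it loses speed whenever it steers, and the evader uses this to pull away again. For the upper bounds, we sweep the environment as in [1]. The new difficulties are to follow the evader's projection with the smallest possible error, and to do so without hitting the boundary.

### A. Related Work

The lion-and-man game is described by Littlewood [2], and Alonso et al. [3] bound the time the lion needs to come within a given distance. Bollobás et al. [4] examine the meaning of a winning strategy in continuous time. The closest work to ours is [1], which proves capture in $O(\mathrm{diam}(Q)^2)$ turns in a convex environment $Q$ and leaves dynamic constraints for future work. We take from it the sweep that starts on a longest chord. Our evader's inward run is in the spirit of Besicovitch's strategy for the man [2].

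Pursuers with limited maneuverability have mostly been studied in the open plane, usually with a speed advantage. Examples are the car [5], [8], the DDR [6], and the speed-limited double integrator [9]. The observation that an evader can exploit the speed a DDR gives up while steering goes back to [6], [7]. Lemma 3 is a version of it for equal speeds. Time-optimal DDR motions without an adversary are studied in [10] for bounded wheel speeds and in [11] for bounded wheel accelerations. The moving average in Section VI is a standard way to limit acceleration in trajectory generation [12]. We know of no earlier determination of the critical capture radius for the robots considered here.

## II. PROBLEM FORMULATION

The environment is a compact convex set $Q\subset\mathbb R^2$ with nonempty interior and diameter $D$. As in [1], the players are represented by their centers, which must remain in $Q$. The evader follows any path $e=(x_e,y_e)$ with speed at most $1$. The DDR has center $p=(x_p,y_p)$ and heading $\theta$, and it is at rest before time $0$. Capture occurs as soon as $|e-p|\le r_c$, where $r_c>0$.

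The players move simultaneously. A strategy determines a player's motion up to time $t$ from the opponent's motion up to time $t$. Alternating turns, as used in [1], are discussed at the end of Section VI.

**Definition 1 (Critical radius).** The DDR *wins in* $Q$ if from every initial placement it has a strategy that captures every evader path. The *critical radius* $r^*$ is the infimum of the values $r_c$ for which it wins in every environment $Q$.

## III. PRELIMINARIES

This section describes the robots and computes the time each of them loses in a U-turn.

### A. Model

Let $w_1,w_2\in[-1,1]$ be the ground speeds of the left and right wheels. Then

$$\dot p=v(\cos\theta,\sin\theta),\qquad v=\frac{w_1+w_2}{2},\qquad \dot\theta=\omega=\frac{w_2-w_1}{2R}. \tag{1}$$

In particular,

$$|v|+R|\omega|\le1. \tag{2}$$

**Definition 2 (Drive).** A *drive* is a set of measurable functions $w:\mathbb R\to[-1,1]^2$ that is invariant under time shifts and closed under locally uniform convergence of the integrals $t\mapsto\int_0^t w$. A *motion* is a solution of (1), with any pose at time $0$, for which $w$ belongs to the drive.

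Every sequence of motions with $p(0)$ bounded has a subsequence that converges locally uniformly to a motion. Indeed, by the Arzelà–Ascoli theorem we may assume that the initial poses and the integrals of $w$ converge. Then $\theta$ converges locally uniformly and $v$ converges weakly, so we can pass to the limit in the integral form of (1).

We study three drives in detail:

- the *slow reverse* drive $\mathcal S_b$, in which $-b\le w_i\le1$, with $0<b<1$;
- the *forward* drive $\mathcal F$, in which $v\ge0$;
- the *bounded acceleration* drive $\mathcal A_a$, in which each $w_i$ is $a$-Lipschitz.

For $\mathcal S_b$ we write

$$v_0=\frac{1-b}{2},\qquad \kappa=\frac{2R}{1+b},\qquad \rho=\kappa v_0,\qquad g(\phi)=\kappa\phi-\rho\sin\phi .$$

The admissible pairs $(v,\omega)$ form the quadrilateral with vertices $(1,0)$, $(-b,0)$ and $(v_0,\pm1/\kappa)$. Hence the fastest turn takes time $\kappa$ per radian and follows a circle of radius $\rho<\kappa/2$. Note that $g'(\phi)=\kappa(1-v_0\cos\phi)>0$.

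### B. Playing space

For the capture strategies, we choose coordinates in which a longest chord of $Q$ joins $(0,0)$ to $(D,0)$. Every point of $Q$ is within distance $D$ of both endpoints, so its abscissa lies in $[0,D]$. By convexity,

$$Q\cap\{y\ge0\}=\{(x,y):0\le x\le D,\ 0\le y\le f(x)\}$$

for a concave function $f\le D$. In particular, the intervals $C(y)=\{x:(x,y)\in Q\}$ are nested and shrink as $y\ge0$ grows. The lower part of $Q$ has the same form, and we may exchange the two parts by a reflection.

### C. Notion of lead

**Definition 3 (Lead).** The *lead* of the evader in the direction of a unit vector $n$ is $\lambda_n=\langle e-p,n\rangle$.

The distance between the players is at least $\lambda_n$. Let $\beta\in[0,\pi/2]$ be the angle between the line spanned by $n$ and the line of the DDR's heading. If the evader runs with velocity $n$, then (2) gives

$$\dot\lambda_n\ge1-|v|\cos\beta\ge\max\{R|\omega|,\ 1-\cos\beta\}. \tag{3}$$

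### D. Notion of U-turn time

**Definition 4 (U-turn time).** Consider a motion in the open plane with $\dot x_p=1$ for almost all $t\le0$. Its *loss* is the limit, as $t\to\infty$, of the nondecreasing function $t+x_p(t)-x_p(0)$. The *U-turn time* $U\in[0,\infty]$ of a drive is the infimum of the losses of all such motions.

The loss is the lead gained by an evader that starts running in the direction $(-1,0)$ at time $0$, so (3) applies to it.

**Lemma 1.** *The U-turn time is $\pi\kappa$ for $\mathcal S_b$ and $\pi R$ for $\mathcal F$.*

*Proof.* Let $\phi\in[0,\pi]$ be the angle between the heading and $(-1,0)$. The loss is $\int_0^\infty(1-v\cos\phi)\,dt$. Neither robot can back up at unit speed, so $\phi(0)=\pi$. For the same reason, the integrand is bounded away from zero whenever $\phi$ is. A finite loss therefore requires $\liminf_{t\to\infty}\phi=0$.

For $\mathcal F$, inequality (3) now gives a loss of at least $\pi R$. Spinning in place and then driving straight attains it.

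For $\mathcal S_b$, we have $1-v\cos\phi\ge g'(\phi)|\omega|$, because the difference of the two sides is concave in $(v,\omega)$ and nonnegative at the four vertices. Hence the loss is at least $g(\pi)-g(0)=\pi\kappa$. A half circle with $(v,\omega)=(v_0,1/\kappa)$ followed by a straight drive attains it. ∎

**Lemma 2.** *If $aR\ge1/3$, the U-turn time of $\mathcal A_a$ is $2/a$.*

*Proof.* By the symmetry between front and back, assume that $w_1(0)=w_2(0)=1$, $\theta(0)=0$ and $x_p(0)=0$. The choice $w_1=w_2=\max\{1-at,-1\}$ loses $2/a$. We show that steering does not help.

For $t\ge0$ we have $1-at\le w_i\le1$. Put $z=v-(1-at)\ge0$. Then $|w_2-w_1|\le\min\{at,2z\}$, so

$$|\theta(t)|\le\frac{at^2}{4R},\qquad R|\omega|\le z .$$

Let $\Theta$ be the maximum of $|\theta|$ on $[0,1/a]$. Then $\Theta\le1/(4aR)\le3/4$. Let $t_1$ be the smaller of $2/a$ and the first time at which $|\theta|=\pi/2$. Thus $t_1>1/a$, and $\cos\theta\ge0$ on $[0,t_1]$. It follows that

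$$x_p(t_1)=\int_0^{t_1}(1-at+z)\cos\theta\,dt\ \ge\ \int_0^{t_1}(1-at)\,dt-\frac{1-\cos\Theta}{2a}+R\sin\Theta .$$

The last two terms have a nonnegative sum, since $\tan(\Theta/2)\le\tan(3/8)<2/3\le2aR$. Therefore

$$t_1+x_p(t_1)\ge\int_0^{t_1}(2-at)\,dt .$$

If $t_1=2/a$, the right side is $2/a$. Otherwise it is at least $3/(2a)$, and $\beta=\pi/2$ at time $t_1$. By (3), a finite loss requires $\liminf\beta=0$, and this rotation adds at least $\pi R/2\ge\pi/(6a)>1/(2a)$ to the loss. ∎

## IV. THE EVASION STRATEGY

In this section the drive is arbitrary. Lemma 3 shows that the evader can open any prescribed distance in bounded time. Lemma 4 shows that it can obtain any lead below $U/2$ in one of two prescribed opposite directions. Both lemmas are stated in the open plane. Theorem 1 combines them into a cycle that keeps the evader in a bounded region.

### A. Pulling away

**Lemma 3.** *Let $0<m_0<m_1<M$. There is a time $T_1$ such that an evader at distance at least $m_1$ from the DDR can reach distance at least $M$ within time $T_1$, while keeping distance at least $m_0$.*

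*Proof.* Choose $\gamma\in(0,\pi/2)$ so small that

$$M\gamma^2/2\le\min\{m_1-m_0,\ R\gamma/6\}.$$

The evader runs along straight legs at unit speed and stops as soon as the distance is at least $M$. The first leg points directly away from the DDR, so its initial lead is at least $m_1$. A leg in direction $n$ ends as soon as $\beta\le\gamma/3$. The next direction is $n'=n\cos\gamma\pm n^\perp\sin\gamma$, with the sign chosen so that $\lambda_{n'}\ge\lambda_n\cos\gamma$.

We follow the lead in the current running direction. A change of direction reduces it by at most $M(1-\cos\gamma)\le M\gamma^2/2$. Immediately after the change, $\beta\ge2\gamma/3$. The DDR must therefore rotate by at least $\gamma/3$ before the new leg ends, and by (3) this adds at least $R\gamma/3$ to the lead.

Thus the lead never falls below $m_0$, and it grows by at least $R\gamma/6$ from the end of one leg to the end of the next. It is below $M$ until the evader stops, so there are at most $6M/(R\gamma)+2$ legs. By (3), each leg lasts at most $M/(1-\cos(\gamma/3))$. ∎

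### B. Forcing a U-turn

**Lemma 4.** *Let $0<m_2<U/2$, and disregard capture. There is a time $T_2$ such that, for every unit vector $n$ and starting at any moment, the evader can achieve $|\lambda_n|\ge m_2$ within time $T_2$.*

*Proof.* Take $n=(1,0)$. We first claim that there is an integer $k\ge1$ such that every motion satisfies

$$x_p(0)-x_p(-k)\ge k-\frac1k\quad\Longrightarrow\quad k+x_p(k)-x_p(0)>2m_2. \tag{4}$$

Otherwise, choose a counterexample with $p(0)=0$ for each $k$ and pass to a convergent subsequence. The functions $t-x_p(t)$ and $t+x_p(t)$ are nondecreasing. Hence the limit motion has $\dot x_p=1$ for $t\le0$, and $t+x_p(t)\le2m_2$ for all $t\ge0$. This contradicts $U>2m_2$. By shift invariance, (4) also holds around every other time.

The evader runs with velocity $n$ and stops as soon as $|\lambda_n|\ge m_2$. Until then, $\lambda_n$ is nondecreasing and lies in $(-m_2,m_2)$. Divide time into windows of length $k$. If the evader has not stopped, then in one of the first $\lceil2m_2k\rceil$ windows the lead grows by at most $1/k$.

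At the end of the first such window, the evader switches to velocity $-n$. By (4), running this way for time $k$ would lower $\lambda_n$ by more than $2m_2$. So $\lambda_n$ reaches $-m_2$, and we can take $T_2=k(\lceil2m_2k\rceil+1)$. ∎

### C. Escaping forever

**Theorem 1.** *Fix a drive, a capture radius $r_c<U/2$, and a distance $d_0>r_c$. There is a number $K$ such that an evader starting at distance at least $d_0$ from the DDR avoids capture forever while staying within distance $K$ of its starting point. This holds even if the DDR may use the whole plane. Consequently $r^*\ge U/2$.*

*Proof.* Choose $r_c<m_0<m_1<m_2<U/2$ with $m_1\le d_0$. Take $T_2$ from Lemma 4, put $M=m_1+2T_2$, and take $T_1$ from Lemma 3. Choose $\alpha\in(0,\pi/2)$ so small that

$$m_2\cos\alpha-(M+2T_2)\sin\alpha\ge m_1, \tag{5}$$

and put $L=2(T_1+T_2)/\sin\alpha$. Place the origin at the evader's starting point. The evader repeats the following cycle, which begins and ends with the players at distance at least $m_1$.

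1. It reaches distance at least $M$ by Lemma 3.
2. It stands still until the distance equals $M$. If this never happens, it is never captured. Write its position as $s\nu$, with $s\ge0$ and $|\nu|=1$.
3. It applies Lemma 4 to a unit vector $n\perp\nu$. The distance changes at rate at most $2$, so it stays in $[m_1,M+2T_2]$. Replacing $n$ by $-n$ if necessary, we now have $\lambda_n\ge m_2$.
4. It runs for time $L$ with velocity $n'=n\cos\alpha-\nu\sin\alpha$. By (5), $\lambda_{n'}\ge m_1$ at the start of the run. By (3), this remains true throughout.

Each cycle lasts at least $L$, and the distance between the players never drops below $m_0$.

It remains to bound $|e|$. If $s\ge L/\sin\alpha$, then

$$|s\nu+Ln'|^2=s^2-2sL\sin\alpha+L^2\le s^2-sL\sin\alpha\le(s-T_1-T_2)^2 .$$

Step 3 moves the evader by at most $T_2$, so the cycle ends with $|e|\le s-T_1$. This is at most the value of $|e|$ at the start of the cycle. If $s<L/\sin\alpha$, the cycle ends with $|e|\le K_0$, where $K_0=L/\sin\alpha+T_2+L$. By induction every cycle starts with $|e|\le K_0$, and we can take $K=K_0+T_1+T_2+L$.

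In continuous time, a winning strategy for one player does not automatically exclude one for the other [4]. Here it does. The evader can apply its strategy to the DDR's motion delayed by a positive time $\delta<m_0-r_c$, and it still avoids capture. This delayed strategy and any strategy of the DDR determine a play, one interval of length $\delta$ at a time. Hence the DDR does not win in a disk of radius $\max\{K,d_0\}$. ∎

## V. THE CAPTURE STRATEGY WITH A SLOW REVERSE

We now consider $\mathcal S_b$ and put $r_0=\pi\kappa/2=U/2$. Until the proof of Theorem 2, we assume that $r_c>r_0$. All statements refer to times before capture.

The DDR heads toward the evader for as long as it can afford to, and turns toward the horizontal when the evader threatens to get away sideways. Lemma 6 shows that this keeps the evader above the DDR. Lemma 7 shows that the DDR stays in $Q$. Theorem 2 shows that it rises steadily.

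### A. Guarding a horizontal line

Write $(X,Y)=e-p$ and define

$$W_+=X+g(\theta),\qquad W_-=-X+g(\pi-\theta).$$

These are the evader's leads to the right and to the left, each increased by what the DDR loses in turning that way. The DDR will maintain two invariants.

**Invariant 1.** $W_+\le r_c$ and $W_-\le r_c$.

**Invariant 2.** $0\le\theta\le\pi$ and $0\le y_p<y_e$.

Under Invariant 2, the vector $e-p$ has a polar angle $\psi\in(0,\pi)$, which we call the *bearing*. A *right turn* is the control $(v,\omega)=(v_0,-1/\kappa)$, and a *left turn* is $(v_0,1/\kappa)$.

**Lemma 5.** *Under Invariant 2, the following statements hold.*

(a) $W_++W_-\le2r_0$.

(b) *During a right turn, or a straight drive with $\theta=0$ and $v=1$, we have $-2\le\dot W_+\le0$. During a left turn, $\dot W_-\le0$.*

(c) *If $v=v_0$, then $|\dot\psi|<1/\kappa$.*

(d) *If $\theta\le\psi$ and $\psi\ge\pi/2$, then $W_+\le r_0$. If $\theta\ge\psi$ and $\psi\le\pi/2$, then $W_-\le r_0$.*

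*Proof.* For (a), the sum equals $\pi\kappa-2\rho\sin\theta$. For (b), differentiation gives $\dot W_+=\dot x_e-1$ in the first two cases and $\dot W_-=-\dot x_e-1$ in the third. For (c),

$$|\dot\psi|\le\frac{1+v_0}{|e-p|}<\frac{3/2}{\pi\kappa/2}<\frac1\kappa .$$

For (d), we have $\cos\psi\le1-2\psi/\pi\le0$ on $[\pi/2,\pi]$. Thus $X\le r_0\cos\psi\le r_0-\kappa\psi$, while $g(\theta)\le\kappa\psi$. The second claim is the mirror image of the first. ∎

The strategy has three modes.

- **Face.** The DDR moves directly toward the evader at speed $v_0$, so that $\theta=\psi$. This is admissible by Lemma 5(c). When $W_+=r_c$, it switches to Chase.
- **Chase.** The DDR turns right until $\theta=0$, and then drives straight at unit speed. As soon as $W_+=r_0$, it switches to Recover.
- **Recover.** The DDR turns left. When $\theta=\psi$, it switches to Face. If $W_+=r_c$ happens first, it switches to Chase.

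If $W_-$ reaches $r_c$ during Face, the DDR uses the mirror images of Chase and Recover until it returns to Face. By symmetry, we analyze only the modes listed.

**Lemma 6.** *The DDR can establish Invariants 1 and 2 within time $2D+3\pi R/b$ without leaving $Q$. The strategy then maintains them, with finitely many switches in any bounded time. During Chase and Recover, $\theta\le\psi$. During Chase, $\theta<\pi/2$ and*

$$X\ge\kappa(\pi/2-\theta)+\rho\sin\theta>0. \tag{6}$$

*Proof.* The DDR can spin in place at rate $b/R$. With two spins and one straight drive, it reaches $(0,0)$ with $\theta=0$. There $X\ge0$, and we distinguish two cases.

If $X\ge r_c$, the DDR drives along the chord until $X=r_c$, which takes time at most $D$. Since there is no capture, $Y\ne0$, and after a reflection $Y>0$. The DDR enters Chase.

If $X<r_c$, we may again assume $Y>0$. The DDR spins counterclockwise until $W_+=r_c$ or $\theta=\psi$. Meanwhile $0\le X\le W_+\le r_c$, so $Y$ cannot vanish and $\psi\le\pi/2$. In the first event the DDR enters Chase. In the second it enters Face, with $W_-\le r_0$ by Lemma 5(d).

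We now proceed by induction over the modes. Face maintains Invariant 1 by its stopping rule.

Chase begins with $W_+=r_c>r_0$ and $\theta\le\psi$. Lemma 5(d) gives $\psi<\pi/2$ at that moment, so $\theta<\pi/2$ throughout the mode. The inequality $\theta\le\psi$ persists during the turn by Lemma 5(c), and it is clear once $\theta=0$. By Lemma 5(b), $r_0\le W_+\le r_c$. The lower bound is exactly (6), and with Lemma 5(a) it gives $W_-\le r_0$.

During Recover, $W_-\le r_0$ persists by Lemma 5(b). The stopping rule ensures that $W_+\le r_c$ and $\theta\le\psi<\pi$.

In every mode $\theta\in[0,\pi]$ and $v>0$, so $y_p$ is nondecreasing. Invariant 1 gives $|X|\le r_c$, so $Y$ cannot vanish before capture. This maintains Invariant 2.

Finally, Lemma 5(b) shows that every completed Chase lasts at least $(r_c-r_0)/2$. At most two other modes separate consecutive Chases, so the switching times cannot accumulate. ∎

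### B. Staying inside the environment

**Lemma 7.** *The strategy keeps the DDR in $Q$.*

*Proof.* The distance to a convex set does not increase while one moves toward points of that set. During Face, the DDR moves toward $e\in Q$. Whenever $X>0$ and $0\le\theta\le\psi$, it moves toward a point of the vertical segment from $(x_e,y_p)$ to $e$, which lies in $Q$ by Section III-B. By Lemma 6, this covers Chase. It also covers Recover up to the first time at which $X=0$.

Consider the rest of that Recover. Suppose the mode began at $(x_0,y_0)$ with heading $\theta_0<\pi/2$, and put $c=x_0-\rho\sin\theta_0$. Along the left turn,

$$x_p=c+\rho\sin\theta,\qquad y_0\le y_p\le y_0+\rho(1-\cos\theta).$$

We use two earlier positions of the evader to bound $f$ from below. Let $x_1$ be its abscissa when $X$ first vanished. At that time $Y>r_0\ge\pi\rho$, so

$$x_1\ge c,\qquad f(x_1)\ge y_0+\pi\rho .$$

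Let $x_2$ be its abscissa when the mode began. Then $f(x_2)\ge y_0$. From (6) and $\kappa\ge2\rho$,

$$x_2\ge c+2\rho\left(\frac\pi2-\theta_0+\sin\theta_0\right)\ge c+2\rho .$$

If $x_p\ge x_1$, the concavity of $f$ gives

$$f(x_p)-y_0\ \ge\ \pi\rho\,\frac{x_2-x_p}{x_2-x_1}\ \ge\ \pi\rho\left(1-\frac{\sin\theta}{2}\right)\ \ge\ \rho(1-\cos\theta).$$

The last step holds because $\frac\pi2\sin\theta-\cos\theta\le\sqrt{1+\pi^2/4}<\pi-1$. Hence $p\in Q$.

If $x_p<x_1$, the DDR has started moving left, so $\psi\ge\theta>\pi/2$. Then $x_e<x_p<x_1$. We have $f(x_e)\ge y_e>y_p$ and $f(x_1)>y_0+2\rho\ge y_p$. Concavity again gives $p\in Q$. ∎

### C. Capturing the evader

**Theorem 2.** *Let $0<b<1$. With the drive $\mathcal S_b$, the DDR wins in every convex environment if and only if*

$$r_c\ge\frac{\pi R}{1+b}.$$

*In that case it captures the evader in time $O((1+D)^2)$, with a constant depending only on $b$ and $R$.*

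*Proof.* Necessity follows from Theorem 1 and Lemma 1.

Suppose that $r_c>r_0$. Once the invariants are established, the DDR moves in $Q$ with $v\ge v_0$, $\theta\in[0,\pi]$ and $|\omega|\le1/\kappa$. Every time interval of length $2D/v_0$ contains a moment at which $\theta\in[\pi/3,2\pi/3]$. Otherwise $\dot x_p$ would have constant sign and magnitude greater than $v_0/2$, and the DDR would leave $Q$.

For a time $\pi\kappa/6$ after such a moment, $\sin\theta\ge1/2$, so $y_p$ grows by at least $\pi\rho/12>\rho/4$. Since $y_p$ is nondecreasing and at most $D$, capture occurs by time

$$T=2D+\frac{3\pi R}{b}+\left(\frac{4D}{\rho}+1\right)\left(\frac{2D}{v_0}+\kappa\right).$$

This bound does not depend on $r_c$, which lets us treat $r_c=r_0$ by compactness. Take the strategies for the radii $r_0+1/j$, with $j\ge1$, and let each one stop the DDR after its capture. Fix a free ultrafilter on the positive integers. To each evader path, assign the limit along this ultrafilter of the corresponding motions on $[0,T]$.

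The limit exists and is a motion in $Q$ by Section III-A. If two evader paths agree up to time $t$, then so do the responses for each $j$, and hence so do their limits. We have therefore defined a strategy. The minimum distance on $[0,T]$ is continuous under uniform convergence, so for this strategy it is at most $r_0$. ∎

**Corollary 1.** *The critical radius of $\mathcal F$ is $\pi R/2$.*

*Proof.* The lower bound follows from Theorem 1 and Lemma 1. If $r_c>\pi R/2$, choose $b\in(0,1)$ with $\pi R/(1+b)<r_c$. The strategy for $\mathcal S_b$ always has $v\ge0$, so it is admissible for $\mathcal F$. ∎

## VI. THE CAPTURE STRATEGY WITH BOUNDED ACCELERATION

We now consider $\mathcal A_a$, for any $a>0$, and assume that $r_c>1/a$. Choose $\tau$ and $r_1$ with $1/a<\tau/2<r_1<r_c$, and put

$$h=\sqrt{r_c^2-r_1^2},\qquad \varepsilon=\min\left\{\tau,\ \frac h8,\ \frac{r_1-\tau/2}{9}\right\}.$$

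Before capture,

$$|x_e-x_p|\le r_1\quad\Longrightarrow\quad|y_e-y_p|>h. \tag{7}$$

The DDR follows a smoothed copy of the evader's projection. Lemma 8 shows how it moves to a higher line while doing so, and Lemma 9 shows that it can repeat this inside $Q$.

### A. Guarding a horizontal line

The DDR keeps in memory a $1$-Lipschitz function $q(t)$, which we call the *marker*. Define

$$\xi(t)=\frac1\tau\int_{t-\tau}^tq(s)\,ds,\qquad\text{so that}\qquad\dot\xi(t)=\frac{q(t)-q(t-\tau)}{\tau}.$$

Then

$$|\dot\xi|\le1,\qquad|\ddot\xi|\le2/\tau<a,\qquad|\xi-q|\le\tau/2. \tag{8}$$

We say that the DDR *follows the marker* if $\theta=0$, $x_p=\xi$ and $w_1=w_2=\dot\xi$. This is admissible by (8). The strategy proceeds in rounds, each of which starts with the following invariant.

**Invariant 3.** The DDR follows the marker, $0\le y_p<y_e$, and $|q-x_e|\le5\varepsilon$. All values of $q$ during the last $\tau$ units of time lie in $C(y_p)$.

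To establish it, the DDR spins, drives to $(0,0)$, spins again and stops with $\theta=0$. It gives the marker the constant past $q=0$, and follows it while moving it to the right at unit speed. The marker meets $x_e$ within time $D$. At that moment $y_e\ne0$ by (7) and (8), and after a reflection Invariant 3 holds.

### B. Making progress

**Lemma 8.** *There is a constant $k_v>0$, independent of $Q$, with the following property. Suppose the DDR follows the marker and $|\dot\xi|\ge\varepsilon/\tau$. Disregarding the boundary, during the next $\varepsilon/4$ units of time it can raise $y_p$ monotonically by an amount in $[k_v,\varepsilon/4]$, keep $|x_p-\xi|\le\varepsilon/4$, and finish with $\theta=0$ and $w_1=w_2=\dot\xi$.*

*Proof.* Measure time from the start of the maneuver. By (8), $\dot\xi$ keeps its sign and $|\dot\xi|\ge\varepsilon/(2\tau)$ on $[0,\varepsilon/4]$. Let $\sigma(t)=\pm\mu\sin(8\pi t/\varepsilon)$, where the sign is that of $\dot\xi$, and set

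$$w_1=(1-|\sigma|)\dot\xi-\sigma,\qquad w_2=(1-|\sigma|)\dot\xi+\sigma .$$

Then

$$v=(1-|\sigma|)\dot\xi,\qquad\theta(t)=\pm\frac{\mu\varepsilon}{8\pi R}\left(1-\cos\frac{8\pi t}{\varepsilon}\right).$$

Fix $\mu\in(0,1/2]$ so small that $2/\tau+16\pi\mu/\varepsilon\le a$ and $|\theta|\le\pi/2$. Then $|w_i|\le1$ and $|\dot w_i|\le|\ddot\xi|+2|\dot\sigma|\le a$. Both $\sigma$ and $\theta$ vanish at the two ends of the interval.

Since $v$ and $\theta$ have the same sign, $\dot y_p\ge\frac{\varepsilon}{4\tau}|\sin\theta|$. We take $k_v$ to be the integral of this lower bound. The two upper bounds follow from $|\dot y_p|\le1$ and $|\dot x_p-\dot\xi|\le1$. ∎

Consider a round that starts at height $y$. By Invariant 3, (7) and (8), the evader is above height $y+h$. The triangle spanned by the evader and the longest chord lies in $Q$, and it has base $D$ and height at most $D$. Hence the interval $I=C(y+h/2)$ has length at least $h/2\ge4\varepsilon$.

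Let $J$ be the closed interval obtained by removing a length $2\varepsilon$ from each end of $I$. Let $u(t)$ be the point of $J$ nearest to $x_e(t)$. This function is $1$-Lipschitz. The round has three steps, and the DDR follows the marker during the first two.

1. The marker moves at unit speed toward $u$ until they meet. It then stays equal to $u$ for time $\tau$.
2. Starting at the time $t_0$ when Step 1 ends, the marker moves at unit speed for time $\varepsilon$, away from the value $q(t_0+\varepsilon-\tau)$. This value is already known because $\varepsilon\le\tau$. At the end of the step, $|\dot\xi|\ge\varepsilon/\tau$.
3. The marker stays still for time $\varepsilon/4$ while the DDR applies Lemma 8. The DDR then adds the final value of $x_p-\xi$ to the marker and to its entire past. This restores $x_p=\xi$ and leaves $\dot\xi$ unchanged.

**Lemma 9.** *Unless capture occurs, a round lasts at most $D+\tau+2\varepsilon$, raises $y_p$ by at least $k_v$, and restores Invariant 3. The DDR stays in $Q$ throughout.*

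*Proof.* In Step 1 the marker moves in one direction inside $[0,D]$ until it meets $u$. This gives the bound on the duration. The rise follows from Lemma 8.

As long as $y_e\ge y+h/2$, we have $x_e\in I$, and hence $|u-x_e|\le2\varepsilon$. In Step 1, the quantity $|q-u|$ is initially at most $7\varepsilon$ and does not increase. Thus $|q-x_e|\le9\varepsilon$ during the step, and $|q-x_e|\le2\varepsilon$ at its end. Step 2 adds at most $2\varepsilon$ to this difference, and Step 3, including the shift, adds at most $\varepsilon/2$. Together with (8) and Lemma 8, this gives

$$|x_p-x_e|\le\tau/2+9\varepsilon\le r_1 .$$

By (7) and continuity, $y_e>y_p+h\ge y+h$ during this time. So the evader cannot descend to height $y+h/2$, and the estimates hold for the whole round. In particular, it ends with $y_e>y_p$ and $|q-x_e|\le5\varepsilon$.

During Step 1, the marker moves toward points of $J\subset C(y)$, so both $q$ and its average $\xi$ remain in $C(y)$. During Steps 2 and 3, all values of $q$ from the last $\tau$ units of time are within $\varepsilon$ of $J$. Hence $x_p$ and the shifted values of $q$ are within $5\varepsilon/4$ of $J$, and so they lie in $I$. Since $y_p\le y+\varepsilon/4\le y+h/2$, we have $I\subset C(y_p)$. This shows that $p\in Q$ and completes Invariant 3. ∎

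### C. Capturing the evader

**Theorem 3.** *With the drive $\mathcal A_a$ and $r_c>1/a$, the DDR wins in every convex environment in time $O((1+D)^2)$, with a constant depending only on $a$, $R$ and $r_c$. The critical radius satisfies*

$$\min\{1/a,\ 3R\}\le r^*\le1/a .$$

*In particular, $r^*=1/a$ whenever $aR\ge1/3$.*

*Proof.* Establishing Invariant 3 takes time $O(1+D)$. Since $y_p\le D$, Lemma 9 allows at most $D/k_v$ complete rounds, each of duration $O(1+D)$. This proves the first claim.

For $aR\ge1/3$, the lower bound follows from Theorem 1 and Lemma 2. For smaller $a$, we have $\mathcal A_a\subset\mathcal A_{1/(3R)}$, so $r^*\ge3R$. ∎

The unrestricted DDR can use this strategy for every $a$, so its critical radius is $0$. For the dimensions used in [1], Theorems 2 and 3 and Corollary 1 give the following.

**Corollary 2.** *Let $R=1$ and $r_c=2$, in continuous time.*

1. *With $\mathcal S_b$, the DDR wins in every convex environment if and only if $b\ge\pi/2-1$.*
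2. *With $\mathcal F$, it wins in every convex environment.*
3. *With $\mathcal A_a$, it wins in every convex environment if $a>1/2$, and fails to win in large disks if $a<1/2$.*

Suppose now that the players alternate in turns of duration $\Delta$, with the evader moving first and the wheel speeds carried over between turns. In each turn the DDR can reproduce its continuous-time response, so it comes within distance $r_c+\Delta$. The evader can use its strategy with delay $\Delta$, which costs it at most $\Delta$ in distance. Hence the critical radii found above change by at most $\Delta$, and they are exact in the limit of short turns.

## VII. CONCLUSIONS AND FUTURE WORK

We asked how well a DDR must be able to reverse in order to capture an equally fast evader in every convex environment. For every drive, the capture radius must be at least half the U-turn time. This is the exact threshold for a robot with a slow reverse, for a robot that cannot back up, and for a robot with wheel accelerations bounded by $a\ge1/(3R)$. Above these thresholds, the capture time is still at most quadratic in the diameter.

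Some cases remain open. We have not decided who wins exactly at the critical radius for $\mathcal F$ and $\mathcal A_a$. For $aR<1/3$ we have only the bounds of Theorem 3. Lemma 2 does fail for small $a$: if $aR<1/(2\pi)$, braking and then accelerating a single wheel turns the robot around with loss $2\sqrt{2\pi R/a}<2/a$. We have also not tried to minimize the size of the disk in Theorem 1.

Finally, Lemma 3 uses the fact that a DDR loses time in proportion to the angle through which it steers. A car can steer at full speed, so that argument does not apply to it. It would be interesting to know whether a car can win with a capture radius below half its U-turn time.
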